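# On the Suboptimality of Maximum Likelihood Estimation in Hierarchical Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended maximum likelihood estimate of a log-linear model is defined for every contingency table, however sparse. We determine its worst-case accuracy and find that it is not minimax rate-optimal. Consider the binary model of all two-factor interactions, or the Ising model on a square grid, with $d$ parameters and $N$ observations. The maximal squared Hellinger risk of the extended MLE has exact order $\min\{1,d\log d/N\}$, and the likelihood ratio statistic can have order $d\log d$ rather than $d$. To reach a small fixed error $\epsilon$ in total variation, maximum likelihood needs order $d\log d/\epsilon^2$ observations, although order $d/\epsilon^2$ suffice for another estimator. On a minor-closed class of graphs, maximum likelihood is rate-optimal if and only if the class has bounded treewidth. For hierarchical models with $r$ generators, the worst-case inflation of the rate $d/N$ has exact order $\log r$. The lower bounds come from an explicit face of the marginal cone.

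## 1 Introduction

Log-linear models are usually fitted by maximum likelihood, and in sparse tables the maximum likelihood estimate (MLE) often fails to exist. This failure is well understood. Haberman (1974) characterized it, and Eriksson et al. (2006) described it through the faces of the marginal cone. Rinaldo (2006) showed how to close the model along these faces, so that an *extended MLE* always exists, is unique and depends continuously on the margins. Fienberg and Rinaldo (2012) and Wang et al. (2019) developed methods for computing it or its support.

The purpose of this theory is to make likelihood inference usable in large sparse tables. That raises a further question: once the estimate always exists, is it a good estimate? For a model of dimension $d$, classical asymptotics suggest a squared error of order $d/N$ and a likelihood ratio statistic of order $d$. The results of Haberman (1977) and Portnoy (1988) allow $d$ to grow, but they impose regularity conditions that fail near the faces of the model.

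Two lines of work suggest that such conditions might be unnecessary. In the saturated model the likelihood ratio statistic is of order at most $d$, for all cell probabilities and sample sizes (Agrawal, 2020; Guo and Richardson, 2021). For the Ising model on any graph, Devroye et al. (2020) proved that the minimax risk in total variation has order $\min\{1,\sqrt{d/N}\}$, with no restriction on the parameters. Their estimator is of minimum distance type.

In the other direction, maximum likelihood can be suboptimal over large nonparametric classes (Birgé and Massart, 1993). Closest to this article, Chardon et al. (2026) showed that in logistic regression the likelihood ratio statistic can have order $d\log(eN/d)$. Their lower bound uses real covariates placed on a moment curve, and it concerns the statistic rather than the estimation error. In a hierarchical model the design is not ours to choose, and its entries are zeros and ones.

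In this article we prove that the extended MLE loses a factor of order $\log d$ in sample size, and no more, in two standard models: the Ising models on the complete graph and on the square grid. The loss occurs although the model is correctly specified. We deduce that, among minor-closed classes of graphs, bounded treewidth is exactly the condition under which maximum likelihood is rate-optimal.

The article is organized as follows. Section 2 collects the facts we need about the extended MLE and gives an upper bound on its risk. Section 3 states the main results. Section 4 constructs a three-way table on which the extended MLE is badly biased, and Section 5 realizes this table as a face of an Ising model. All proofs are in Appendix A.

We end with notation. The letters $c,C$ denote positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$. For a table $\mathbf x$ and a set of cells $\mathcal E$, we write $\mathbf x(\mathcal E)$ for the sum of the entries in $\mathcal E$. For non-negative tables,

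$$D(\mathbf x\|\mathbf y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big).$$

The $i$-th term lies between $(\sqrt{x_i}-\sqrt{y_i})^2$ and $(x_i-y_i)^2/y_i$. For probability vectors, $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$ and $\mathrm{TV}(p,p')=\max_{\mathcal E}|p(\mathcal E)-p'(\mathcal E)|$, so that $\mathrm{TV}\le H$.

## 2 The Extended MLE and Its Risk

Let $\mathcal I$ be a finite set of cells and $\mathrm A$ a design matrix. Its row span $\mathcal M\subseteq\mathbb R^{\mathcal I}$ is assumed to contain the constants, and $d=\dim\mathcal M$. Let $V$ be the closure of $\{\exp\boldsymbol\mu:\boldsymbol\mu\in\mathcal M\}$, and for a table $\mathbf n$ let

$$\mathrm P_{\mathbf n}=\{\mathbf x\in\mathbb R^{\mathcal I}_{\ge0}:\mathrm A\mathbf x=\mathrm A\mathbf n\}.$$

We use the following known facts (Rinaldo, 2006, Section 4.2 and Theorem 5.8; see also Csiszár and Matúš, 2003). The set $V\cap\mathrm P_{\mathbf n}$ consists of one point $\widehat{\mathbf m}$, the extended MLE. The support of $\widehat{\mathbf m}$ contains the support of every $\mathbf x\in\mathrm P_{\mathbf n}$. On this support, $\log\widehat{\mathbf m}$ agrees with an element of $\mathcal M$.

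If $f\in\mathcal M$ is non-negative and has non-empty zero set $\mathcal F$, we call the restriction of $\mathcal M$ to $\mathcal F$ a *face* of $\mathcal M$.

**Lemma 2.1.**

*i. If $\log\mathbf m\in\mathcal M$ and $\mathbf x\in\mathrm P_{\mathbf n}$, then $D(\mathbf x\|\mathbf m)=D(\mathbf x\|\widehat{\mathbf m})+D(\widehat{\mathbf m}\|\mathbf m)$. In particular, $\widehat{\mathbf m}$ minimizes $D(\cdot\|\mathbf m)$ over $\mathrm P_{\mathbf n}$.*

*ii. The mean vectors of a face, padded with zeros, belong to $V$. For a table supported on $\mathcal F$, the face and the full model have the same extended MLE.*

*iii. In a direct sum of models on disjoint sets of cells, the extended MLE is computed separately in each summand.*

Now let $\mathbf n$ be multinomial with size $N$ and probability vector $p\in V$. Put $\mathbf m=Np$ and $\widehat p=\widehat{\mathbf m}/N$. By Lemma 2.1, the log-likelihood ratio is

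$$\Lambda=\sum_i n_i\log(\widehat p_i/p_i)=D(\widehat{\mathbf m}\|\mathbf m).$$

**Definition 2.2.** The maximal risks of the extended MLE are

$$R_\Lambda=\sup_p\mathbb E\Lambda,\qquad R_H=\sup_p\mathbb E H^2(\widehat p,p),\qquad R_{\rm TV}=\sup_p\mathbb E\,\mathrm{TV}(\widehat p,p).$$

For fixed $N$, each expectation is lower semicontinuous in $p$. The suprema are therefore the same whether $p$ ranges over the closed model or only over its strictly positive members. By Lemma 2.1, the risks of a face are at most those of the full model. Also,

$$R_{\rm TV}^2\le R_H\le R_\Lambda/N. \tag{1}$$

A hierarchical model with $r$ generators is spanned by the functions that depend on just one of $r$ given subsets of the variables. Counting its possible margins gives the classical bound $R_\Lambda\le d\log(N+1)$. This already matches our lower bounds for Ising models when $N$ is polynomial in $d$. The following auxiliary bound covers all $N$.

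**Proposition 2.3.** *In a hierarchical model with $r$ generators, $R_\Lambda\le4d\log(3r)$ for every $N$.*

## 3 The Worst-Case Risk in Hierarchical Models

The *Ising model* on a graph $G$ has a variable $x_v\in\{0,1\}$ at each vertex. Its log-linear subspace is spanned by $1$, the $x_v$, and the products $x_ux_v$ along edges, so $d=1+|V(G)|+|E(G)|$. The complete graph gives the model of all two-factor interactions. Devroye et al. (2020) proved that, for every graph, the minimax risk over all estimators satisfies

$$R^*_{\rm TV}:=\inf_{\widetilde p}\sup_p\mathbb E\,\mathrm{TV}(\widetilde p,p)\asymp\min\{1,\sqrt{d/N}\}. \tag{2}$$

Our main result shows that maximum likelihood does not attain this rate.

**Theorem 3.1.** *Consider the Ising model on a complete graph or on a square grid. Then:*

*i. $R_H\asymp\min\{1,\,d\log d/N\}$ for every $N\ge1$;*

*ii. $R_{\rm TV}\asymp\min\{1,\sqrt{d\log d/N}\}$ for $1\le N\le\exp(cd^{1/4})$;*

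*iii. $R_\Lambda\asymp d\log d$ for every $N\ge d\log d$.*

Thus, with $N=\lceil d\log d\rceil$ and $d\to\infty$, these models can be estimated consistently in total variation, uniformly in their parameters, while the maximal risk of the extended MLE stays bounded away from zero.

**Remarks.**

a) Approximate maximization does not help. Suppose a positive $p'$ in the model has log-likelihood within $\gamma$ of the supremum. Then $NH^2(\widehat p,p')\le D(\widehat{\mathbf m}\|Np')\le\gamma$. The lower bounds in *i* and *ii* therefore hold for every such estimator with $\gamma\le c\min\{N,d\log d\}$.

b) Rinaldo (2006, Section 6) proposes to keep the $\chi^2$ approximation when the MLE does not exist, with adjusted degrees of freedom. For $N\ge d\log d$ and large $d$, our proof gives a distribution under which $2\Lambda\ge cd\log d$ with probability at least $1/2$. So in growing dimension, no choice of at most $d$ degrees of freedom calibrates the test of a simple hypothesis uniformly at the usual levels. Multiplying the critical value by a constant does not repair this.

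The grid case leads to a structural characterization.

**Theorem 3.2.** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent:*

*i. the graphs in $\mathcal G$ have bounded treewidth;*

*ii. $R_\Lambda/d$ is bounded over all $G\in\mathcal G$ and all $N$;*

*iii. $R_{\rm TV}/R^*_{\rm TV}$ is bounded over all $G\in\mathcal G$ and all $N$.*

When the variables may have many levels, the worst-case loss is governed by the number of generators.

**Theorem 3.3.** *Let $d\ge r\ge C$ and $N\ge Cd\log r$. Over all hierarchical models with dimension at most $d$ and at most $r$ generators,*

$$\sup R_\Lambda\asymp d\log r\qquad\text{and}\qquad\sup R_H\asymp\frac{d\log r}{N}.$$

## 4 A Three-Way Table with a Biased Extended MLE

The following informal example explains the mechanism. It is not used in the proofs.

**Example 4.1.** Take cells $(j,i)$, with $1\le j\le q$ and $i\in\{1,2\}$, each of mean $1/q$, and one further cell $E$ of large mean $\lambda$. Three statistics take the values $i\cdot(1,j,j^2)$ at $(j,i)$ and vanish at $E$. A fourth equals $\tau$ at the cells $(j,1)$, equals $1$ at $E$, and vanishes elsewhere.

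Suppose that the only observation outside $E$ falls in $(j,1)$. The first three statistics confine the fit to the label $j$. However, they are matched equally well by half a unit of mass in $(j,2)$, and this lowers $D(\cdot\|\mathbf m)$ by about $\frac12\log q$. The fourth statistic then forces $\tau$ extra units into $E$, at a cost of order $\tau^2/\lambda$. If $\tau^2/\lambda$ is a small multiple of $\log q$, maximum likelihood makes the exchange. Four parameters then cause a standardized squared error of order $\log q$ in a well-observed cell. ■

We need order $d$ copies of this example, with $q$ a power of $d$, using only binary statistics. Writing the integers $j$ in binary would cost a factor $\log q$ in dimension, which is the whole gain. The next lemma avoids this cost.

### 4.1 Large Integers from Sign Vectors

Let $\ell$ be a large integer, and put

$$k=\lfloor\ell/3\rfloor,\qquad Q=2^{k-1},\qquad q=\lfloor2^{k/2-1}\rfloor.$$

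Then $2q^2\le Q$, $q\le2^{\ell/6}$ and $\log q\ge\ell/10$. For $\beta\in\mathbb F_2^\ell$, let $\chi_\beta(y)=(-1)^{\beta\cdot y}$.

**Lemma 4.2.** *There are a set $S\subset\mathbb F_2^\ell\setminus\{0\}$ with $|S|\ge2^{\ell-1}$, and functions $\gamma_{\alpha,v}:\mathbb F_2^\ell\to\{-1,1\}$ for $\alpha\in S$ and $v\in\{0,\dots,Q\}$, such that*

$$\gamma_{\alpha,v}=\frac vQ\,\chi_\alpha+\sum_{\beta\notin S}\widehat\gamma_{\alpha,v}(\beta)\chi_\beta,\qquad\sum_{\beta\notin S}\max_v|\widehat\gamma_{\alpha,v}(\beta)|\le k.$$

The idea of storing an integer in one coefficient of a Boolean function comes from coin weighing and from the construction of ill-conditioned sign matrices (Lindström, 1965; Håstad, 1994; Alon and Vu, 1997). Those constructions are triangular. Ours must be diagonal on $S$, which we arrange with an error-correcting code.

### 4.2 The Model

Fix an integer $s\le2^{\ell-2}$ such that $\tau:=2^s\ge\ell$. Denote the unit vectors of $\mathbb R^{3s+1}$ by $e_0$ and $e_t,e_t',e_t''$, for $1\le t\le s$.

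We define a categorical variable with level set $\mathcal Z$, and a statistic $g=(g^0,g^1,g^2,g^*)$ on $\mathcal Z$. Each of $g^0,g^1,g^2$ is a sign vector indexed by $\mathbb F_2^\ell$, and $g^*\in\{0,1\}^{3s+1}$. There are three kinds of levels.

- **Light levels** $(\alpha,j,i)$, for $\alpha\in S$, $1\le j\le q$ and $i\in\{1,2\}$. Here $g^h=\gamma_{\alpha,\,ij^h}$ for $h=0,1,2$. We set $g^*=e_s$ if $i=1$, and $g^*=0$ if $i=2$.

- **Absorbing levels** $(h,\beta,\pm)$, for $h\in\{0,1,2\}$ and $\beta\notin S$. Here $g^h=\pm\chi_\beta$, the other two sign vectors equal $\chi_0$, and $g^*=0$.

- **Chain levels**, with $g^0=g^1=g^2=\chi_0$. There is one for each of the following values of $g^*$:
$$0,\qquad e_0,\qquad e_t+e_t'+e_t'',\qquad e_t'+e_{t-1},\qquad e_t''+e_{t-1}\qquad(1\le t\le s).$$
The first two are called $O$ and $E$.

Absorbing and chain levels are called *heavy*. There are at most $2^{\ell+2}\le8|S|$ heavy levels, and $g$ has at most $2^{\ell+2}$ coordinates.

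Let $\psi$ be the linear form with $\psi(e_t)=2^t$ and $\psi(e_t')=\psi(e_t'')=-2^{t-1}$. Then

$$\psi(g^*(z))=\begin{cases}\tau&\text{if }z=(\alpha,j,1),\\1&\text{if }z=E,\\0&\text{otherwise.}\end{cases} \tag{3}$$

The next lemma provides the exchange of Example 4.1.

**Lemma 4.3.** *For each $\alpha\in S$ and $j\le q$ there is $\delta_{\alpha,j}\in\mathbb R^{\mathcal Z}$ such that:*

*i. $\sum_z\delta_{\alpha,j}(z)=0$ and $\sum_z\delta_{\alpha,j}(z)g(z)=0$;*

*ii. $\delta_{\alpha,j}$ equals $-1$ at $(\alpha,j,1)$, equals $1/2$ at $(\alpha,j,2)$, and vanishes at all other light levels;*

*iii. $\sum_{z\text{ heavy}}\max_j|\delta_{\alpha,j}(z)|\le6\tau$.*

Let $J_1=4^\ell$, $J_2=2^\ell$ and $\mathcal T=\{0,\dots,J_1\}\times\{0,\dots,J_2\}\times\mathcal Z$. Let $\mathcal M_{\ell,s}$ be the space of functions on $\mathcal T$ of the form

$$f_1(a,b)+f_2(a,z)+f_3(b,z)+\langle\boldsymbol\xi(a,b),g(z)\rangle. \tag{4}$$

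This is the model of no three-factor interaction, with a separate coefficient vector for $g$ added in each stratum $(a,b)$. As in the examples of Neyman and Scott (1948), the biases from the many strata will all point in the same direction.

**Proposition 4.4.** *There are absolute constants $\ell_0$, $C_1\ge1$ and $0<c_1\le1$ with the following property. Let $\ell\ge\ell_0$ and*

$$C_1\ell\,16^\ell\le\nu\le2^{2^{\ell-1}}.$$

*Then there are an $s$ as above, a set $\mathcal E\subset\mathcal T$, and a positive table $\mathbf m(a,b,z)=\rho_a\sigma_b\lambda(z)$ of total $\nu$, such that the following holds. If $\mathbf n$ has mean $\mathbf m$ and is the restriction to $\mathcal T$ of a multinomial table on a possibly larger set of cells, then its extended MLE under $\mathcal M_{\ell,s}$ satisfies*

$$\mathbb P\Big(\widehat{\mathbf m}(\mathcal E)-\mathbf m(\mathcal E)\ge c_1\sqrt{\nu\,\ell\,16^\ell}\Big)\ge\frac12.$$

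Note that under the true distribution on $\mathcal T$ the three variables are independent.

## 5 Faces of Ising Models

Two lemmas transfer Proposition 4.4 to the models of Section 3. The first uses the quadratic penalty of Rosenberg (1975). The second uses the standard crossover made of three exclusive-or gates (see McColl, 1981).

**Lemma 5.1.** *If $\ell$ is large and $K\ge6\cdot4^\ell$, then the Ising model on the complete graph with $K$ vertices has a face isomorphic to the direct sum of $\mathcal M_{\ell,s}$ and a single cell $*$.*

**Lemma 5.2.** *The Ising model on the complete graph with $K$ vertices is isomorphic to a face of the Ising model on any square grid of side at least $CK$.*

## 6 Conclusions

Closing a log-linear model makes maximum likelihood well defined for every table, but it does not make it optimal. In the Ising models on the complete graph and on the grid, the extended MLE needs a factor of order $\log d$ more observations than the best estimator. The cause is that $\mathrm P_{\mathbf n}$ contains fractional tables. These can explain rare observations too cheaply, and the likelihood accepts a large error in the common cells in order to use them.

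The results concern the worst case over the parameters. The unfavorable distributions lie on or near a face, where the ordinary MLE does not exist, and our constants are far too weak to predict the size of the effect in small tables. We have not determined the total variation risk for $N>\exp(cd^{1/4})$, nor whether the same loss occurs when the parameters of the true distribution are bounded.

## 7 Appendix A

**Proof of Lemma 2.1.** Both $\mathbf x$ and $\widehat{\mathbf m}$ vanish off the support of $\widehat{\mathbf m}$, and on that support $\log(\widehat{\mathbf m}/\mathbf m)$ agrees with an element of $\mathcal M$. Hence $\sum_i(x_i-\widehat m_i)\log(\widehat m_i/m_i)=0$, which is the identity in *i*.

For *ii*, as $t\to\infty$ the vector $\exp(\boldsymbol\mu-tf)$ tends to $\exp\boldsymbol\mu$ on $\mathcal F$ and to zero elsewhere. So the padded extended MLE of the face lies in $V\cap\mathrm P_{\mathbf n}$, and this set has only one point. The same uniqueness gives *iii*. ■

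**Proof of Proposition 2.3.** We may assume $p>0$. For $\mathbf x\in V$, put $v_i=x_i/\sqrt{m_i}-1$ and $\Delta(\mathbf x)=\sum_im_iv_i^2$. Expand the entire function

$$\Phi_{\mathbf x}(w)=\prod_i(1+wv_i)^{n_i}\exp\Big(-w\sum_im_iv_i\Big)=\sum_{t\ge0}\phi_t(\mathbf x)w^t.$$

The multinomial generating function and the inequality $1+y\le e^y$ give $\mathbb E|\Phi_{\mathbf x}(w)|^2\le e^{|w|^2\Delta(\mathbf x)}$. Averaging over the circle $|w|^2=3/2$, we obtain

$$\sum_t(3/2)^t\,\mathbb E\phi_t(\mathbf x)^2\le e^{3\Delta(\mathbf x)/2}.$$

The coefficient $\phi_t(\mathbf x)$ is a polynomial in $\mathbf x$ of degree at most $t$, with random coefficients. On $V$, a monomial $\mathbf x^{\mathbf u}$ depends on $\mathbf u$ only through $\mathrm A\mathbf u$. So the random variables $\phi_t(\mathbf x)$, $\mathbf x\in V$, span a space of dimension at most $L_t$, the number of distinct margins of integer tables with total at most $t$.

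Let $W_t$ be the sum of the squares of an orthonormal basis of this space. Then $\mathbb EW_t\le L_t$, and $\phi_t(\mathbf x)^2\le W_t\,\mathbb E\phi_t(\mathbf x)^2$ for every $\mathbf x\in V$ and every outcome. Put $W=\sum_t(2/3)^tW_t$. By the Cauchy–Schwarz inequality,

$$\Phi_{\mathbf x}(1)^2\le We^{3\Delta(\mathbf x)/2}\qquad\text{for all }\mathbf x\in V.$$

Since $\mathcal M$ is linear, $\mathbf x=\sqrt{\widehat{\mathbf m}}$ belongs to $V$. For this choice, $\Delta=NH^2(\widehat p,p)\le\Lambda$ and $\Phi_{\mathbf x}(1)^2=e^{\Lambda+\Delta}$. It follows that $e^{\Lambda/2}\le W$.

Take $\mathrm A$ to be the matrix that computes the $r$ margins. Any $d$ linearly independent rows determine $\mathrm A\mathbf u$. If $\mathbf u$ has total at most $t$, these rows give a vector in $\mathbb N^d$ with sum at most $rt$. Therefore

$$\mathbb EW\le\sum_{\mathbf y\in\mathbb N^d}\ \sum_{t\ge|\mathbf y|_1/r}(2/3)^t\le3\big(1-(2/3)^{1/r}\big)^{-d}\le3(3r)^d.$$

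Jensen's inequality gives $\mathbb E\Lambda\le2\log3+2d\log(3r)\le4d\log(3r)$. ■

**Proof of Theorem 3.1.** The upper bounds follow from Proposition 2.3 and (1), since $r\le d$.

We turn to the lower bounds. The model of a single binary variable is a face of every Ising model, and it has $R_{\rm TV}\ge c/\sqrt N$. By (1), this settles the case in which $\min\{N,d\log d\}$ is bounded by a constant. In the remaining case, Lemma 5.2 reduces the problem to the complete graph on $K\asymp\sqrt d$ vertices.

Let $\ell$ be the largest integer with $6\cdot4^\ell\le K$ and $C_1\ell16^\ell\le N$. We may assume that $\ell$ is large, and we have

$$\ell\,16^\ell\asymp\min\{N,d\log d\}.$$

We work on the face given by Lemma 5.1.

For *ii*, we first check that $N\le2^{2^{\ell-1}}$. By maximality of $\ell$, either $2^\ell\ge\sqrt{K/24}$ or $N<C_1(\ell+1)16^{\ell+1}$. In the first case the bound follows from $N\le\exp(cd^{1/4})$ with $c$ small. In the second it holds because $\ell$ is large. Now apply Proposition 4.4 with $\nu=N$, giving no mass to $*$. This yields $R_{\rm TV}\ge\frac12c_1\sqrt{\ell16^\ell/N}$.

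For *i*, apply Proposition 4.4 with $\nu=C_1\ell16^\ell$, and give the cell $*$ the remaining mean $N-\nu$. Put $B=c_1\sqrt{\nu\ell16^\ell}$, so that $B\le\nu$. By Lemma 2.1 *iii*, with probability at least $1/2$,

$$\sum_{i\in\mathcal T}\big(\sqrt{\widehat m_i}-\sqrt{m_i}\big)^2\ge\Big(\sqrt{\widehat{\mathbf m}(\mathcal E)}-\sqrt{\mathbf m(\mathcal E)}\Big)^2\ge\frac{B^2}{4(\mathbf m(\mathcal E)+B)}\ge\frac{c_1^2}{8}\,\ell16^\ell. \tag{5}$$

The left side is at most $NH^2(\widehat p,p)$, which is at most $\Lambda$. This proves *i* and *iii*. ■

**Proof of Theorem 3.2.** Suppose $G$ has treewidth at most $w$. It has a chordal supergraph whose cliques have at most $w+1$ vertices. Hence there are an ordering of the vertices and sets $\mathrm{pa}(v)$, each of at most $w$ earlier vertices, such that every positive distribution in the model factorizes as $\prod_vp(x_v\mid x_{\mathrm{pa}(v)})$ (Lauritzen, 1996).

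Maximizing each conditional probability freely bounds $\Lambda$ by a sum of at most $2^w|V(G)|$ binomial log-likelihood ratios. Each is at most the corresponding Pearson statistic, whose expectation, given the parent values, is at most $1$. Thus $R_\Lambda\le2^wd$, and *i* implies *ii*. By (1) and (2), *ii* implies *iii*.

A minor-closed class of unbounded treewidth contains every square grid (Robertson and Seymour, 1986). For a large grid and $N=\lceil d\log d\rceil$, Theorem 3.1 and (2) give $R_{\rm TV}/R^*_{\rm TV}\ge c\sqrt{\log d}$. So *iii* implies *i*. ■

**Proof of Theorem 3.3.** The upper bounds follow from Proposition 2.3 and (1).

For the lower bounds, let $K=\lfloor\sqrt r\rfloor$, and let $d_K\le r$ be the dimension of the Ising model on the complete graph with $K$ vertices. Add a variable with $J=\lfloor d/d_K\rfloor$ levels to every generator. The resulting hierarchical model has at most $r$ generators and dimension at most $d$. It is the direct sum of $J$ copies of the Ising model.

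Let $\ell$ be the largest integer with $6\cdot4^\ell\le K$, and put $\nu=C_1\ell16^\ell$. Then $J\nu\asymp d\log r$, so $J\nu\le N$ if $C$ is large. Use the mean table of Proposition 4.4 in each copy, and put the remaining mean on one of the cells $*$. In each copy, (5) holds with probability at least $1/2$. Summing expectations gives $R_\Lambda\ge NR_H\ge cJ\ell16^\ell\asymp d\log r$. ■

**Proof of Lemma 4.2.** Let $S$ be the set of $\alpha$ whose Hamming weight satisfies $\big||\alpha|-\ell/2\big|\le\sqrt\ell$. By Chebyshev's inequality, $|S|\ge\frac34\,2^\ell$. Also $0\notin S$.

Fix $\alpha\in S$. Choose vectors $u_1,\dots,u_k$ supported in $\operatorname{supp}(\alpha)$, each at Hamming distance more than $2\sqrt\ell$ from the span of its predecessors. This greedy choice, as in the Gilbert–Varshamov bound, is possible because

$$2^k(\ell+1)^{2\sqrt\ell}<2^{\ell/2-\sqrt\ell}$$

for large $\ell$. The vectors $u_t$ are linearly independent, and every non-zero $u$ in their span has weight above $2\sqrt\ell$. For such a $u$,

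$$|\alpha+u|=|\alpha|-|u|<\ell/2-\sqrt\ell,\qquad\text{so}\qquad\alpha+u\notin S. \tag{6}$$

Identify $\zeta\in\{0,1\}^k$ with the integer $\sum_t2^{t-1}\zeta_t$. Let $G_v(\zeta)=1$ if $\zeta<Q+v$, and $G_v(\zeta)=-1$ otherwise. Define

$$\gamma_{\alpha,v}(y)=\chi_\alpha(y)\,G_v(u_1\cdot y,\dots,u_k\cdot y)=\sum_{\omega\in\mathbb F_2^k}\widehat G_v(\omega)\,\chi_{\alpha+\sum_t\omega_tu_t}(y).$$

Here $\widehat G_v(0)=v/Q$, and by (6) all the other frequencies lie outside $S$.

Suppose that the first non-zero coordinate of $\omega$ is the $t$-th. Pair each $\zeta$ having $\zeta_t=0$ with $\zeta+2^{t-1}$. The character indexed by $\omega$ changes sign within each pair, while $G_v$ changes within at most $2^{t-1}$ pairs. So $|\widehat G_v(\omega)|\le2^{t-k}$ for every $v$. There are $2^{k-t}$ such $\omega$, and summing over $t$ gives the bound $k$. ■

**Proof of Lemma 4.3.** Define $\delta=\delta_{\alpha,j}$ on the light levels as in *ii*. These entries contribute $-e_s$ to $\sum_z\delta(z)g^*(z)$. Iterating the identity

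$$e_t=(e_t+e_t'+e_t'')-(e_t'+e_{t-1})-(e_t''+e_{t-1})+2e_{t-1}$$

writes $e_s$ as a linear combination of the vectors $g^*$ of the chain levels other than $O$. By induction, the coefficients sum to $1$ and their absolute values sum to $4\tau-3$. Use them as the values of $\delta$ on these levels, and set $\delta(O)=-1/2$. The entries defined so far sum to zero and annihilate $g^*$.

In block $h$, these entries contribute

$$-\gamma_{\alpha,j^h}+\tfrac12\gamma_{\alpha,2j^h}+\tfrac12\chi_0.$$

By Lemma 4.2 the coefficient of $\chi_\alpha$ cancels. The contribution therefore equals $\sum_{\beta\notin S}w_{h,\beta}\chi_\beta$, where $\sum_\beta\max_j|w_{h,\beta}|\le(3k+1)/2$.

Set $\delta(h,\beta,\pm)=\mp w_{h,\beta}/2$. This cancels block $h$. It changes neither the total nor the other blocks, because the two entries of each pair sum to zero. So *i* holds. The sum in *iii* is at most $4\tau+3(3k+1)/2\le4\tau+2\ell\le6\tau$. ■

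**Proof of Proposition 4.4.** Put $U=J_1J_2|S|$, so that $16^\ell/2\le U\le16^\ell$. Fix

$$\eta=10^{-3},\qquad c_0=\frac{\eta^2}{40\cdot252^2},\qquad C_1=\frac4{c_0}.$$

Throughout, $\ell$ is large and the constants in $O(\cdot)$ are absolute.

*Step 1: the mean table.* Choose $\tau=2^s$ such that

$$c_0\ell/4<\tau^2U/\nu\le c_0\ell. \tag{7}$$

The bounds on $\nu$ give $\ell^2\le\tau^2\le\nu$. Hence $\tau\ge\ell$ and $s\le2^{\ell-2}$, as required.

For heavy $z$, let $\kappa(z)=\tau+\sum_{\alpha\in S}\max_j|\delta_{\alpha,j}(z)|$. By Lemma 4.3, $\sum_z\kappa(z)\le14\tau|S|$. Set $\rho_0=2J_1$, $\sigma_0=2J_2$, and $\rho_a=\sigma_b=1$ for $a,b\ge1$. Set

$$\lambda(z)=\eta/q\quad(z\text{ light}),\qquad\lambda(z)=\kappa(z)/\theta\quad(z\text{ heavy}),$$

where $\theta>0$ is chosen to make the total of $\mathbf m$ equal to $\nu$. Note that $\log\mathbf m\in\mathcal M_{\ell,s}$.

The light cells have total mean $18\eta U\le\nu/2$, so $\theta\le252\tau U/\nu$. With (7) and $\log q\ge\ell/10$, this gives

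$$\theta\le252c_0\le\frac1{144},\qquad4\theta^2\nu\le\eta^2U\log q. \tag{8}$$

A stratum $(a,b)$ is *interior* if $a,b\ge1$. The light cells of the interior strata are called *sparse*, and all other cells are called *dense*. There are at most $10U$ dense cells. Each has mean at least $144\ell$: a heavy cell has mean at least $\tau/\theta$, and a dense light cell has mean at least $J_2\eta/q$.

The sparse cells split into $U$ *units* $u=(a,b,\alpha)$. Each unit has $2q$ cells, indexed by $(j,i)$. Write $x_u(j,i)$ for the entries of a table $\mathbf x$ in unit $u$, and $N_u$ for the number of observations in that unit. Let $\mathcal C$ be the set of sparse cells with $i=1$. Let $\mathcal E$ be the set of cells $(a,b,E)$ in interior strata.

*Step 2: a typical sample.* Consider the following events.

1. Every dense count is within a quarter of its mean. So is every sum $\sum_{a\ge1}\mathbf n(a,b,z)$ with $b\ge1$ and $z$ light, and every sum $\sum_{b\ge1}\mathbf n(a,b,z)$ with $a\ge1$ and $z$ light.
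2. $\mathbf n(\mathcal C)\ge\frac34\eta U$.
3. $\sum_{i\text{ dense}}(n_i-m_i)^2/m_i\le100U$.
4. $P:=\sum_uN_u(N_u-1)\le40\eta^2U$.
5. $\mathbf n(\mathcal E)\ge\mathbf m(\mathcal E)-4\sqrt\nu$.

Every sum of cell counts is binomial. A binomial variable of mean $\mu$ deviates from it by more than $\mu/4$ with probability at most $2e^{-\mu/48}$. Event 1 involves at most $11U$ such variables, all with mean at least $144\ell$. It therefore fails with probability at most $22\cdot16^\ell e^{-3\ell}=o(1)$. Event 2 fails with probability $o(1)$, since $\mathbf m(\mathcal C)=\eta U$.

The sums in events 3 and 4 have expectations at most $10U$ and $4\eta^2U$, so each of these events fails with probability at most $1/10$. Event 5 fails with probability at most $1/16$, by Chebyshev's inequality. Thus all five hold with probability at least $1/2$, and we assume them from now on.

*Step 3: a lower bound on $D(\widehat{\mathbf m}\|\mathbf m)$.* By (4), the vector $\sum_z\mathbf x(a,b,z)g^h(z)$ is the same for $\mathbf x=\widehat{\mathbf m}$ and $\mathbf x=\mathbf n$. For $\alpha\in S$, only the levels $(\alpha,j,i)$ contribute to its $\chi_\alpha$ coefficient. So, in every unit,

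$$\sum_{j,i}ij^h\,\widehat m_u(j,i)=\sum_{j,i}ij^h\,n_u(j,i),\qquad h=0,1,2. \tag{9}$$

Call $u$ *simple* if $N_u=1$, and in that case let $(j_u,i_u)$ be the observed cell. For a simple unit, (9) gives $\sum_{j,i}i(j-j_u)^2\widehat m_u(j,i)=0$. Hence $\widehat m_u$ vanishes unless $j=j_u$. The case $h=0$ of (9) then gives

$$\widehat m_u(j_u,1)+\widehat m_u(j_u,2)=\tfrac12\big(i_u+\widehat m_u(j_u,1)\big).$$

Put $T=\sum i_u$ and $X=\sum\widehat m_u(j_u,1)$, with both sums over simple units. A sparse cell with entry $y$ contributes at least $y\log q+y\log y-y\ge y\log q-1$ to $D(\cdot\|\mathbf m)$. All terms of $D$ are non-negative, so keeping two cells from each simple unit gives

$$D(\widehat{\mathbf m}\|\mathbf m)\ge\tfrac12(T+X)\log q-2U. \tag{10}$$

*Step 4: a competitor.* Writing $\mathbf 1_a$ for the indicator of level $a$, define

$$\mathbf x=\mathbf n+\sum_{\substack{u=(a,b,\alpha)\text{ simple}\\ i_u=1}}(\mathbf 1_a-\mathbf 1_0)\otimes(\mathbf 1_b-\mathbf 1_0)\otimes\delta_{\alpha,j_u}.$$

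In each summand, all three factors sum to zero and the third annihilates $g$. Each summand is therefore orthogonal to every function of the form (4). We now check that $\mathbf x\ge0$ and bound $D(\mathbf x\|\mathbf m)$, treating three kinds of cells in turn.

At a heavy cell, $|x-n|\le\rho_a\sigma_b\kappa(z)=\theta m$. So $x\ge0$, by event 1 and (8). By event 3, the heavy cells contribute at most

$$\sum\frac{(x-m)^2}{m}\le200U+2\theta^2\nu.$$

At a dense light cell, event 1 shows that at most $\frac58m$ summands are non-zero. For example, at $(0,b,(\alpha,j,i))$ with $b\ge1$, their number is at most

$$\sum_{a\ge1}\mathbf n(a,b,(\alpha,j,1))\le\tfrac54J_1\eta/q=\tfrac58m.$$

The strata $(a,0)$ are treated in the same way, and the stratum $(0,0)$ by summing over $b$. Each summand has absolute value at most $1$ at a light cell. Hence $|x-m|\le\frac78m$, so $x\ge0$, and these cells contribute at most their total mean, which is $O(U)$.

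In a simple unit, $\mathbf x$ equals $i_u/2$ at $(j_u,2)$ and vanishes elsewhere. In every other unit $\mathbf x=\mathbf n$, and there $N_u\le N_u(N_u-1)$ and $N_u^2\le2N_u(N_u-1)$. So the sparse entries of $\mathbf x$ are non-negative, their sum is at most $T/2+P$, and their sum of squares is at most $U+2P$. A sparse cell with entry $y$ contributes at most $y\log q+y^2/\eta+\eta/q$. The sparse cells therefore contribute at most $(T/2+P)\log q+O(U)$.

We have shown that $\mathbf x\in\mathrm P_{\mathbf n}$ and

$$D(\mathbf x\|\mathbf m)\le(T/2+P)\log q+2\theta^2\nu+O(U). \tag{11}$$

*Step 5: conclusion.* By Lemma 2.1, $D(\widehat{\mathbf m}\|\mathbf m)\le D(\mathbf x\|\mathbf m)$. Combining (8), (10), (11) and event 4,

$$X\le2P+\frac{4\theta^2\nu}{\log q}+O(U/\ell)\le82\eta^2U.$$

By (9) with $h=0$, the units that are not simple contribute at most $2P$ to $\widehat{\mathbf m}(\mathcal C)$. Thus $\widehat{\mathbf m}(\mathcal C)\le162\eta^2U\le\eta U/4$.

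Summing the statistic (3) over the interior strata gives

$$\tau\,\widehat{\mathbf m}(\mathcal C)+\widehat{\mathbf m}(\mathcal E)=\tau\,\mathbf n(\mathcal C)+\mathbf n(\mathcal E).$$

By events 2 and 5, and then by (7),

$$\widehat{\mathbf m}(\mathcal E)-\mathbf m(\mathcal E)\ge\frac{\tau\eta U}2-4\sqrt\nu\ge\frac\eta4\sqrt{c_0\nu\ell U}-4\sqrt\nu\ge c_1\sqrt{\nu\ell16^\ell}$$

for a suitable $c_1$ and all large $\ell$. ■

**Proof of Lemma 5.1.** Let $\bar g$ be $g$ with its sign coordinates recoded as $0$ and $1$. This does not change the space (4). Introduce three groups of binary variables $x_a$, $x_b'$ and $x_z''$, indexed by the levels of the three factors of $\mathcal T$. Introduce also a variable $w_{b,y}$ for each $b$ and each coordinate $y$ of $\bar g$. This uses at most $(5+o(1))4^\ell\le K$ variables. Any remaining variables are set to zero, which defines a face.

Consider the sum of all products of two distinct variables in the same one of the three groups, plus

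$$\Big(\sum_ax_a-\sum_bx_b'\Big)^2+\Big(\sum_ax_a-\sum_zx_z''\Big)^2.$$

This quadratic is non-negative. It vanishes exactly when each group contains a single $1$, or when all three groups are zero. On this face, the linear function $\Gamma_y=\sum_z\bar g_y(z)x_z''$ takes values in $\{0,1\}$.

For binary $u,v,w$, the expression $uv-2uw-2vw+3w$ is non-negative, and it vanishes exactly when $w=uv$. Sum it over all triples $(x_b',\Gamma_y,w_{b,y})$ and pass to the zero set. A face of a face is a face. The resulting cells are those of $\mathcal T$, together with the all-zero configuration $*$.

Every non-constant monomial vanishes at $*$. On $\mathcal T$, the monomials of degree one or two in the three groups span the functions $f_1,f_2,f_3$ of (4). The products $x_aw_{b,y}$ supply the last term of (4). Every other monomial of degree at most two that involves some $w_{b,y}$ is a function of $(b,z)$. So the face is the stated direct sum. ■

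**Proof of Lemma 5.2.** Take a $K\times K$ array of square tiles. Wire $i$ runs horizontally through the tiles $(i,1),\dots,(i,i-1)$, turns in tile $(i,i)$, and runs vertically through $(i+1,i),\dots,(K,i)$. Any two wires cross exactly once. Put a binary variable at the midpoint of every tile side met by a wire.

In a turning tile, with side variables $x$ and $x'$, use the penalty $(x-x')^2$. In a crossing tile, let the side variables be $x,y,x',y'$ in cyclic order. Add a central variable $o$ and three variables $z_1,z_2,z_3$, and use the penalty

$$(x+y-o-2z_1)^2+(y+x'-o-2z_2)^2+(y'+x-o-2z_3)^2.$$

It vanishes exactly when $x'=x$, $y'=y$, $o=x\oplus y$ and $z_1=z_2=z_3=xy$.

Let $G_K$ be the graph whose edges are the pairs occurring in these penalties. It is planar, since $z_1,z_2,z_3$ can be placed inside the triangles $xyo$, $yx'o$ and $y'xo$. The zero set of the total penalty is parametrized by the $K$ wire values. On it, each vertex or edge statistic depends on at most two wires, and every wire value and every product of two wire values occurs. So this face is the Ising model on the complete graph.

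There are only two kinds of non-empty tile. Drawing each on a sufficiently fine fixed lattice, with vertices replaced by disjoint connected sets, shows that $G_K$ is a minor of a grid of side $O(K)$. The grid of twice that side contains, as an induced subgraph, the smaller grid with every edge subdivided. An edge of the smaller grid can then be removed by deleting its subdividing vertex. Hence $G_K$ is obtained from any grid of side at least $CK$ by vertex deletions and edge contractions alone. These operations correspond to the faces $x_v=0$ and $(x_u-x_v)^2=0$. ■
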